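# MINIMAX DIMENSION REDUCTION AND LAG SELECTION WITHOUT MIXING IN SMOOTH, WEAKLY SPARSE MULTI-INDEX AUTOREGRESSIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study a time series of length $n$ whose next value depends on its last $p\le n/4$ values through a bounded number of linear indices. The transition density is unknown, positive and sufficiently smooth. The rows of the index matrix lie in a fixed $\ell_\gamma$ ball with $\gamma<1$, and the conditional means of finitely many given transformations of the response involve all the indices. In place of stationarity, mixing and design conditions, we ask that the observed path have a bounded sample moment of high order. We construct a polynomial-time estimator, tuned with the constants in these conditions. With high probability it finds the structural dimension, selects no irrelevant lag, and selects every lag whose row exceeds a multiple of $(\log n/n)^{1/2}$. For $p\ge\sqrt n$, this threshold and the entrywise and Frobenius errors of the estimated subspace are of minimax order. The main tool is an integration by parts formula that holds along a single path.

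*Key words and phrases:* Central subspace, Dantzig selector, lag selection, minimax rate, multi-index model, nonlinear autoregression, outer product of gradients.

## 1. Introduction

Let $Y_1,\ldots,Y_n$ be a time series and $X_t=(Y_{t-1},\ldots,Y_{t-p})^T$ its vector of lags. Sufficient dimension reduction looks for a few indices $B_0^TX_t$ that carry all the information about $Y_t$. Their span is the central subspace. Lag selection looks for the nonzero rows of $B_0$ (Cook (2004)).

Wang, Xu and Zhu (2013) combined dimension reduction with variable selection by adding a group bridge penalty to minimum average variance estimation (MAVE, Xia et al. (2002)). Their method, P-MAVE, does not need the linearity condition of inverse regression, and they pointed to time series as the application that this opens up. Their theory, however, concerns a random sample with $p$ fixed, and it starts from a root-$n$ consistent estimator that uses all the predictors. They left open how to proceed when $p$ is very large.

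For time series, a large $p$ causes more than a smoothing problem. Work on dimension reduction and nonparametric lag selection typically fixes $p$ and assumes stationarity and mixing or ergodicity (Tschernig and Yang (2000); Xia et al. (2002); Park, Sriram and Yin (2010)). Zhou and Raskutti (2019) allowed high dimension, for additive models under mixing. When a relevant lag is comparable to $n$, the series need not forget its starting values, and sample averages need not approach those of any stationary law. Mixing has been dispensed with for linear systems (Simchowitz et al. (2018)) and for known expansive links (Kowshik et al. (2021)). For independent data, Lin et al. (2021) obtained minimax rates for sparse dimension reduction with Gaussian predictors, and Yuan et al. (2023) obtained root-$n$ rates with a known design density. In a nonlinear autoregression the design is neither Gaussian nor known.

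This paper solves the large-$p$ problem for autoregressions with a smooth positive transition density, boundedly many indices that are all visible in given conditional moments, and a bounded group bridge norm. Every lag may be relevant, and $p$ may be as large as $n/4$. Beyond these conditions on the model, the only requirement is a bound on a sample moment, which can be checked on the data. The estimator runs in polynomial time, never smooths in $p$ dimensions, and has minimax rates when $p\ge\sqrt n$.

The starting point is that an autoregression generates its own design. The score of the path is a summable combination of functions of $d+1$ variables, built on the same indices as the model. We show that integration by parts against this score remains valid when expectations are replaced by averages over one path. The score is never estimated. It is enough that it lie close to a convex class of test functions, and this class improves together with the estimated indices.

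Several ingredients are borrowed.

- Integration by parts underlies average derivative estimation (Härdle and Stoker (1989)).
- Iterating on estimated gradients is due to Hristache et al. (2001) and Xia et al. (2002), and the use of several transformed responses follows Yin and Li (2011).
- Our fit is a Dantzig selector (Candès and Tao (2007)) over Fourier superpositions like those of Barron (1993). Kim et al. (2022) used the principle that a fit passing a class of residual tests estimates all functionals represented in that class.
- The change of variables in Lemma 1 is familiar from random matrix theory (Johansson (1998)). Concentration and structure learning without decay of correlations are known for spin systems (Chatterjee (2007); Bresler (2015)).

Section 2 describes the estimator, and Section 3 gives the upper and lower bounds. Section 4 contains examples and Section 5 discusses limitations. The regularity conditions and proofs are in the Appendix.

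## 2. Methodology

### 2.1. The outer product of gradients revisited

Let $p\le n/4$ and let $Y_1,\ldots,Y_p$ be arbitrary. For $t>p$, suppose that the conditional density of $Y_t$ given the past is

$$
\exp\{-V(y,U_t)\},\qquad U_t=B_0^TX_t. \tag{2.1}
$$

Here $B_0$ is a $p\times d$ matrix with orthonormal columns and rows $\beta_1^T,\ldots,\beta_p^T$. All of $V$, $B_0$ and $d$ are unknown, but an upper bound $\bar d$ on $d$ is given. A special case is $Y_t=g(B_0^TX_t)+\epsilon_t$ with independent, identically distributed innovations. Our sparsity assumption is $\sum_j|\beta_j|^\gamma\le L$ for some $\gamma\in(0,1)$, where $|\cdot|$ is the Euclidean norm.

Fix a transformation $T:\mathbb R\to\mathbb R^K$, such as $T(y)=y$ or $T(y)=(y,y^2)$, and put

$$
g(u)=\int T(y)e^{-V(y,u)}dy,\qquad m(x)=g(B_0^Tx),\qquad e_t=T(Y_t)-m(X_t).
$$

Write $E_n$ for the average over $2p<t\le n$, and $\|\cdot\|_n$ for the corresponding $L_2$ norm. The outer product of gradients along the path is

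$$
\Lambda=E_n\nabla m(X_t)\nabla m(X_t)^T=B_0\Gamma B_0^T,\qquad \Gamma=E_n\nabla g(U_t)\nabla g(U_t)^T. \tag{2.2}
$$

This matrix is random and need not converge. Its columns nevertheless span the index space whenever $\Gamma$ is nonsingular, so we estimate $\Lambda$ itself.

Let $\lambda_n=(\log n/n)^{1/2}$. Our condition on the path, for a fixed exponent $\nu$, is

(A) $\quad n^{-1}\sum_{t=1}^n|Y_t|^\nu\le L.$

Denote the derivatives of $V$ by $V_y$ and $V_u$, and define

$$
S_{tj}=V_y(Y_{t-j},U_{t-j})+\sum_{l=1}^{j-1}\beta_l^TV_u(Y_{t-j+l},U_{t-j+l}). \tag{2.3}
$$

This is the derivative with respect to $Y_{t-j}$ of the negative log density of the path up to time $t-1$. For a function $F$ on $\mathbb R^p$, let

$$
\mathcal R_jF=E_n\{\partial_jF(X_t)-F(X_t)S_{tj}\}.
$$

**Proposition 1.** *Assume (C1) and (C4) of the Appendix. Let $F$ be nonrandom and continuously differentiable, with*

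$$
|F(x)|+\|\nabla F(x)\|_1\le1+\sum_l\kappa_l|x_l|^q,\qquad \kappa_l\ge0,\quad\sum_l\kappa_l\le1.
$$

*Let $\nu$ be large enough in terms of $q$ and the growth exponent $a$ in (C1). For every $z>0$ there is $C$ such that, for all large $n$,*

$$
P\{\text{(A) holds and }|\mathcal R_jF|>C\lambda_n\}\le n^{-z},
$$

*uniformly in $F$, $j$, $p$, the model and the starting values.*

To see how this is used, take $K=1$. Let $\hat m$ be a smooth fit and let $\hat\Lambda$ be its outer product of gradients. With $D=m-\hat m$ and $\psi_l=\partial_l(m+\hat m)$, we have the identities

$$
\begin{aligned}
\Lambda_{jl}-\hat\Lambda_{jl}&=\tfrac12E_n(\psi_l\partial_jD+\psi_j\partial_lD),\\
E_n\psi_l\partial_jD&=\mathcal R_j(D\psi_l)+E_nD\,(\psi_lS_{tj}-\partial_j\psi_l).
\end{aligned} \tag{2.4}
$$

Thus $\hat\Lambda$ is accurate if the error of the fit is nearly uncorrelated with certain functions of the past. For $K>1$ we fit each component separately and add the resulting matrices.

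### 2.2. Fitting by residual moments

Set

$$
k=\lceil2/(1-\gamma)\rceil,\qquad r=k+2,\qquad b=2(a+\bar d+2)+k,\qquad \langle\omega\rangle=1+|\omega|.
$$

Let $A$ be a matrix with $p$ rows. A *fit atom* on $A$ with frequency $\omega$ is a function

$$
\phi(x)=M(x)\exp(\mathrm i\,\omega^TA^Tx),
$$

where $M$ is a monomial. A *test atom* on $A$ with frequency $\omega=(\omega_1,\omega_2,\omega_3)$ is a sequence

$$
h_t=M(Y_{t-1},\ldots,Y_{t-2p})\exp\{\mathrm i(\omega_1^TA^TX_t+\omega_2^TA^TX_{t-\ell}+\omega_3Y_{t-\ell})\},\qquad1\le\ell\le p.
$$

The degree of an atom is that of $M$. A frequency is *on the grid* if $|\omega|\le n$ and its coordinates are multiples of $1/n$.

Given a current matrix $\tilde A$ and an accuracy $\tau$, we fit each component of $T(Y_t)$ by $\hat m=\sum_\phi c_\phi\phi$, where the coefficients solve

$$
\begin{aligned}
&\text{minimize}&&\sum_\phi\langle\omega_\phi\rangle^{2r}|c_\phi|\\
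&\text{subject to}&&|E_n\{T(Y_t)-\hat m(X_t)\}h_t|\le C_1\langle\omega_h\rangle^r(\tau^2+\lambda_n)\quad\text{for all }h.
\end{aligned} \tag{2.5}
$$

Here $\phi$ runs over the real and imaginary parts of the fit atoms on $\tilde A$ of degree at most $b$. Likewise $h$ runs over those of the test atoms on $\tilde A$ of degree at most $2b$. All frequencies are on the grid, so (2.5) is a linear program of size polynomial in $n$. The monomials absorb the error in $\tilde A$ to high order, and they allow lags missing from $\tilde A$ to enter the fit.

### 2.3. Computation

The iteration needs a starting value of only constant accuracy $\eta$. Let $\mathcal M_\eta$ be the set of functions $f(B^Tx)$ with at most $\bar d$ indices, formed as follows.

- The matrix $B$ has a bounded number of nonzero rows, entries in a fixed finite set, and row norms summing to at most $L$. Every matrix allowed by (C4) is within $\eta$ of such a matrix in the entrywise norm $\|\cdot\|_1$. This is possible because the rows of norm at most $x$ have total norm at most $Lx^{1-\gamma}$, and there are at most $Lx^{-\gamma}$ other rows.
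- The function $f$ belongs to a finite $\eta$-net of the real functions obeying the derivative bounds in (C2), in the norm $\sup_u|f(u)|/(1+|u|)^{a+1}$. The Arzelà–Ascoli theorem provides such a net, and it does not depend on $n$ or $p$.

For fixed $\eta$ the size of $\mathcal M_\eta$ is polynomial in $p$. The algorithm has four tuning constants, $\eta$, $c_1$, $C_1$ and $C_2$.

**S1.** Fit each component of $T(Y_t)$ by least squares over $\mathcal M_\eta$ and compute $\hat\Lambda$. Let $J$ be a largest set of at most $\bar d$ lags with $\det\hat\Lambda_{JJ}>c_1$. Put $\hat d=|J|$ and $\tau=1/(4C_2)$.

**S2.** Compute $\hat A=\hat\Lambda_{\cdot J}\hat\Lambda_{JJ}^{-1}$. Obtain $\tilde A$ by setting to zero all rows of norm at most $2\tau$.

**S3.** If $\tau<4C_2\lambda_n$, stop.

**S4.** Solve (2.5), recompute $\hat\Lambda$, halve $\tau$ and return to S2.

The output consists of $\hat d$, the orthogonal projection $\hat P$ onto the columns of $\tilde A$, and the set $\hat M$ of nonzero rows of $\tilde A$. If a step cannot be carried out, the output is arbitrary. In counting operations, we charge one unit for evaluating $T$, a trigonometric function, or a member of the fixed net or its gradient.

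## 3. Asymptotic Theory

### 3.1. Basic theoretical properties

Let $P_0=B_0B_0^T$ and $M_0=\{j:\beta_j\ne0\}$. Conditions (C1) and (C2) require $3k+\bar d+9$ polynomially bounded derivatives of $V$ and $g$, together with conditional second moments. Condition (C3) says that $g$ varies in every index direction, and (C4) is the sparsity bound.

**Theorem 1.** *Fix $\gamma\in(0,1)$, $a$, $\bar d$, $K$ and $L$. There are an exponent $\nu=\nu(\gamma,a,\bar d)$, tuning constants, and constants $C$ and $n_0$, all depending only on these five quantities, with the following property.*

*Let $n\ge n_0$ and $p\le n/4$. Let model (2.1) satisfy (C1)–(C4), with any starting values. Then, outside an event of probability at most $1/n$, condition (A) implies all of the following.*

(i) *The algorithm stops after at most $n^C$ operations, and $\hat d=d$.*

(ii) *The estimated projection satisfies*

$$
\max_{j,l}|\hat P_{jl}-P_{0,jl}|\le C\sqrt{\frac{\log n}{n}},\qquad \|\hat P-P_0\|_F^2\le C\Big(\frac{\log n}{n}\Big)^{1-\gamma/2}.
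$$

(iii) $\{j:|\beta_j|\ge C\lambda_n\}\subset\hat M\subset M_0$.

Condition (A) is easily verified in location-scale models

$$
Y_t=\mu(B_0^TX_t)+\sigma(B_0^TX_t)\epsilon_t. \tag{3.1}
$$

**Corollary 1.** *In (3.1), let $\mu$, $\sigma$ and the law of the innovations be fixed. Let $p\le n/4$ and $B_0$ vary with $n$ subject to (C4), with uniformly bounded starting values. Assume the following.*

- *All derivatives of $\mu$ and $\sigma$ of positive order are bounded, and $\sigma$ is bounded away from zero and infinity. There is no direction along which both functions are constant.*
- *The innovations are independent of the past, with mean zero, variance one and all moments finite. Their density is $e^{-V_0}$, and each derivative of $V_0$ of order at least two is bounded.*
- *$|\mu(B_0^Tx)|\le C_0+\sum_j\kappa_j|x_j|$, where $\kappa_j\ge0$ and $\sum_j\kappa_j\le\bar\kappa<1$, with $C_0$ and $\bar\kappa$ fixed.*

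*Take $T(y)=(y,y^2)$ and take $a$ and $L$ large enough. Then (i)–(iii) hold with probability tending to one. If also $\min_{j\in M_0}|\beta_j|\ge C\lambda_n$, then $P(\hat d=d,\hat M=M_0)\to1$.*

In the last case, any estimator refitted with $(\hat d,\hat M)$ equals its oracle version with probability tending to one. The third assumption holds for every bounded $\mu$, however steep, so the dynamics need not be contractive.

**Remark 1.** Wang, Xu and Zhu (2013) assumed an eigenvalue bound on an information matrix that depends on the design. No such bound is assumed here. Lemma 2 shows that the noise forces the path to visit the places where $g$ varies, and Proposition 1 takes over the role of restricted eigenvalue and irrepresentability conditions.

### 3.2. Optimality

**Theorem 2.** *Fix $\gamma$, $a$, $d\le\bar d$ and $\nu$. Let $T(y)=y$ and let $L$ be large enough. There is $c>0$ such that the following holds for large $n$ and $\sqrt n\le p\le n/4$. For any estimators $\hat P,\hat M$ and each event below, there is a model satisfying (C1)–(C4) under which that event and (A) occur together with probability at least $1/2$:*

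(i) $\max_{j,l}|\hat P_{jl}-P_{0,jl}|\ge c\lambda_n$;

(ii) $\|\hat P-P_0\|_F^2\ge c\lambda_n^{2-\gamma}$;

(iii) $\hat M\ne M_0$.

*The model can be chosen with $\min_{j\in M_0}|\beta_j|\ge c\lambda_n$.*

The models in the proof have a known link, Gaussian innovations and contractive dynamics. Hence, for these values of $p$, the unknown transition density, the lack of mixing and the restriction to polynomial time together cost only a constant factor.

## 4. Examples

**Example 1.** Wang, Xu and Zhu (2013, Example 5) simulated

$$
Y_t=-1+0.4Y_{t-1}+\cos(\pi Y_{t-2}/2)+0.2\epsilon_t
$$

with normal innovations and six candidate lags. Corollary 1 gives consistent selection among $n/4$ candidates. It continues to apply if lags 1 and 2 are replaced by any two distinct lags up to $n/4$, which may change with $n$.

**Example 2.** Suppose that the $j$th largest row norm of $B_0$ is at most a constant times $j^{-1-\alpha}$, for some $\alpha>0$. Then (C4) holds for any $\gamma\in(1/(1+\alpha),1)$. All lags may be relevant, and the large coefficients may occupy any positions.

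**Example 3.** Let $Y_t=10\tanh(Y_{t-p})+\epsilon_t$, with standard normal innovations and $p=n/4$. The sample consists of $p$ independent chains, each making three steps. Its mean has a positive limit if all starting values equal $10$, and the opposite limit if they equal $-10$. So the start is never forgotten, yet Corollary 1 applies in both cases.

## 5. Concluding Remarks

For smooth, weakly sparse multi-index autoregressions satisfying (A), dimension reduction and lag selection need neither mixing nor a nonparametric pilot that uses all the lags.

The result has limits.

- The algorithm is theoretical, and no simulations are reported. The exponent in its running time depends on the constants in (C1)–(C4), as do its tuning constants.
- The smoothness and moment orders are high, and they grow as $\gamma\to1$.
- We obtain rates and selection, but no limit distribution.
- The argument uses the fact that the predictors are lags of a response with a positive transition density. Exogenous and categorical predictors are not covered.

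## Appendix

**Regularity Conditions.** Let $\gamma\in(0,1)$ and $L\ge1$, let $a$, $\bar d$ and $K$ be positive integers, and put $s=3r+\bar d+3$.

(C1) $V$ has continuous partial derivatives of orders $1,\ldots,s$, bounded by $L(1+|y|+|u|)^a$. Also $\int|V_u|^2e^{-V}dy\le L(1+|u|)^a$.

(C2) $|T(y)|\le L(1+|y|)^a$ and $\int|T|^2e^{-V}dy\le L(1+|u|)^a$. The components of $g$ have continuous partial derivatives of orders $0,\ldots,s$, bounded by $L(1+|u|)^a$.

(C3) For each unit vector $w\in\mathbb R^d$ there is $u$ with $|u|\le L$ and $|w^T\nabla g(u)|\ge1/L$.

(C4) $1\le d\le\bar d$, $B_0^TB_0=I_d$ and $\sum_j|\beta_j|^\gamma\le L$.

Since $|\beta_j|\le1$, condition (C4) implies $\sum_j|\beta_j|\le L$.

**Conventions.** The letters $c,C$ denote positive constants that do not depend on $n$, $p$ or the model, and $n$ is taken large. We condition on $Y_1,\ldots,Y_p$. The remaining values have joint density $e^{-H}$, where

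$$
H(y)=\sum_{t>p}V(y_t,U_t).
$$

An *envelope* is a sequence of functions of the path of the form

$$
\xi_t=C\Big(1+\sum_{t'=1}^n\kappa_{t-t'}|y_{t'}|^q\Big),\qquad\kappa_j\ge0,\quad\sum_{j\in\mathbb Z}\kappa_j\le1.
$$

By Jensen's inequality, sums and products of envelopes are bounded by envelopes. So are their shifts and their convolutions with sequences of bounded $\ell_1$ norm. In particular, an envelope bounds any monomial of bounded degree in the lags, and any fixed power of $1+|A^TX_t|$ with $\|A\|_1\le C$.

Only finitely many exponents $q$ occur in the proof of Theorem 1, and they are determined by $\gamma$, $a$ and $\bar d$. We take $\nu$ to be four times the largest. Let $Q$ be the cube $\max_t|y_t|\le(Ln)^{1/\nu}$, which contains every path satisfying (A). Then, whatever the weights $\kappa_j$,

$$
\sum_t\xi_t\le Cn\ \text{ under (A)},\qquad\max_t\xi_t\le Cn^{1/4}\ \text{ on }Q. \tag{A.1}
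$$

Call a random variable $Z$ *small* if for each $z>0$ there is $C_z$ such that $P\{\text{(A)},|Z|>C_z\lambda_n\}\le n^{-z}$ for large $n$. The constants in the next lemma are uniform. Thus polynomially many of the variables it covers can be bounded simultaneously by $C\lambda_n$.

**Lemma 1.** *Assume (C1) and (C4), and let $\xi_t$ be an envelope.*

(i) *If $\Delta_t$ are martingale differences with $\Delta_t^2+E(\Delta_t^2\mid Y_1,\ldots,Y_{t-1})\le\xi_t$, then $n^{-1}\sum_t\Delta_t$ is small.*

(ii) *Let $v=(v_t)_{t>p}$ be a nonrandom, continuously differentiable vector field in the variables $(y_t)_{t>p}$, with $|v_t|+\|\nabla v_t\|_1\le\xi_t$ everywhere. Then $n^{-1}(\operatorname{div}v-v^T\nabla H)$ is small.*

**Proof.** Let $\theta=\pm\lambda_n$, and let $Z$ be $\sum_t\Delta_t$ or $\operatorname{div}v-v^T\nabla H$. By Markov's inequality it suffices to show that

$$
E\{1_{\rm(A)}\exp(\theta Z-C\theta^2n)\}\le1. \tag{A.2}
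$$

(i) We follow Bercu and Touati (2008). The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. It shows that the partial products of

$$
\exp[\theta\Delta_t-\theta^2\{\Delta_t^2+E(\Delta_t^2\mid Y_1,\ldots,Y_{t-1})\}/2]
$$

form a supermartingale. Now (A.2) follows from (A.1).

(ii) By (A.1), $|\theta|(|v_t|+\|\nabla v_t\|_1)\le1/2$ on the convex set $Q$. Hence $\theta v$ is a contraction there in the maximum norm, and $y\mapsto y+\theta v(y)$ is injective on $Q$. Changing variables gives

$$
\int_Qe^{-H(y+\theta v)}\,|\det(I+\theta\nabla v)|\,dy\le1. \tag{A.3}
$$

Each eigenvalue $\zeta$ of $\theta\nabla v$ has $|\zeta|\le1/2$, so $\log|1+\zeta|\ge\operatorname{Re}\zeta-|\zeta|^2$. By Schur's inequality the sum of the $|\zeta|^2$ is at most $\|\theta\nabla v\|_F^2\le\theta^2\sum_t\xi_t^2$. Under (A), therefore,

$$
\log|\det(I+\theta\nabla v)|\ge\theta\operatorname{div}v-C\theta^2n.
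$$

Put $v_t=0$ for $t\le p$. No coordinate moves by more than $1/2$, so Taylor's formula and (C1) give

$$
H(y+\theta v)-H(y)\le\theta v^T\nabla H+C\theta^2\sum_{t>p}(1+|y_t|+|U_t|)^a\Big(|v_t|+\sum_j|\beta_j||v_{t-j}|\Big)^2.
$$

The summands are bounded by an envelope, so the sum is at most $Cn$ under (A). Substituting both bounds in (A.3) gives (A.2). ∎

**Proof of Proposition 1.** Apply Lemma 1(ii) with $v_{t-j}=F(X_t)$ for $2p<t\le n$ and all other components zero. Then $\operatorname{div}v=\sum_t\partial_jF(X_t)$, and

$$
\frac{\partial H}{\partial y_{t-j}}=S_{tj}+\sum_{j\le l\le p,\ t-j+l\le n}\beta_l^TV_u(Y_{t-j+l},U_{t-j+l}).
$$

Collecting the terms with $t-j+l=t'$, we obtain

$$
v^T\nabla H-\sum_tF(X_t)S_{tj}=\sum_{t'>2p}V_u(Y_{t'},U_{t'})^T\sum_{j\le l\le p,\ t'+j-l>2p}\beta_lF(X_{t'+j-l}).
$$

The inner sum is determined by $Y_1,\ldots,Y_{t'-1}$ and is bounded by an envelope.

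By (C1) and Fubini's theorem, $-\int V_ue^{-V}dy$ is the weak gradient of $\int e^{-V}dy=1$. It therefore vanishes for almost every $u$. Since $U_{t'}$ has a density, the terms of the outer sum are martingale differences. Lemma 1(i) applies to them by (C1). Finally, $n-2p\ge n/2$. ∎

**Lemma 2.** *Assume (C1)–(C4). Outside an event of probability at most $n^{-2}$, condition (A) implies $cI_d\preceq\Gamma\preceq CI_d$.*

**Proof.** The upper bound follows from (A.1).

For a set $I$ of $d$ lags, let $B_I$ be the corresponding submatrix of $B_0$. The Cauchy–Binet formula gives $\sum_I(\det B_I)^2=1$, and Hadamard's inequality gives $\sum_I|\det B_I|\le L^d$. Hence

$$
\max_I|\det B_I|\ge L^{-d}. \tag{A.4}
$$

Fix a unit vector $w$ and put $\varphi(u)=|w^T\nabla g(u)|^2$, so that $w^T\Gamma w=E_n\varphi(U_t)$. Fix also $u_0$ in a bounded set. By (A.4) there is $x\in\mathbb R^p$ with $\|x\|_1\le C$ and $B_0^Tx=u_0$. The operator $\mathcal D_t=\sum_jx_j\,\partial/\partial y_{t-j}$ satisfies $\mathcal D_tU_t=u_0$.

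By (C1), $|\mathcal D_tH|\le C'(1+W_t)$, where $W_t=\sum_{t'}\kappa_{t-t'}y_{t'}^{2a}$ for suitable envelope weights. Differentiation lowers the degree, so $|\mathcal D_tW_t|\le W_t/2+C$. For a large constant $C''$, the envelope $N_t=C''+2C'W_t$ therefore satisfies

$$
N_t\ge|\mathcal D_tH|+|\mathcal D_tN_t|.
$$

Define

$$
F_t=\int_0^1e^{-\theta N_t}\varphi(U_t-\theta u_0)\,d\theta\ge0.
$$

Differentiating under the integral and integrating by parts in $\theta$, we find

$$
\mathcal D_tF_t\le|\mathcal D_tN_t|F_t+\varphi(U_t)-e^{-N_t}\varphi(U_t-u_0)-N_tF_t.
$$

Consequently,

$$
\mathcal D_tF_t-F_t\mathcal D_tH\le\varphi(U_t)-e^{-N_t}\varphi(U_t-u_0).
$$

Summed over $2p<t\le n$, the left side equals $\operatorname{div}v-v^T\nabla H$ for the field $v_{t'}=\sum_jx_jF_{t'+j}$, where $F_t=0$ outside that range. Lemma 1(ii) applies to this field. Apart from its exceptional event,

$$
w^T\Gamma w\ge E_ne^{-N_t}\varphi(U_t-u_0)-C\lambda_n. \tag{A.5}
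$$

By (C2) and (C3), $\varphi\ge c$ on a ball of radius $c$ centered in $\{|u|\le L\}$. Under (A), at least half of the times $t$ have $|U_t|\le C$. So there is a finite set of shifts, chosen independently of $w$ and the path, that contains a shift $u_0$ for which $\varphi(U_t-u_0)\ge c$ at a proportion $c'>0$ of the times. By (A.1) and Markov's inequality, at least half of those times have $N_t\le C$. For this shift the right side of (A.5) is bounded below by a positive constant.

A union bound over the shifts and over an $n^{-1}$-net of the unit sphere completes the proof. ∎

**Superpositions of atoms.** A *superposition* is an integral of atoms of bounded degree against a complex measure $\rho$. Its *mass of order $i$* is $\int\langle\omega\rangle^i\,d|\rho|$. The product of a fit atom and any atom on the same matrix is again an atom. Under such products the degrees add, and the masses at most multiply. On a matrix with bounded $\|\cdot\|_1$ norm, a partial derivative of a fit atom is a combination of fit atoms with the same frequency, no larger degree, and total absolute coefficient at most $C\langle\omega\rangle$. Thus differentiation costs one order of mass.

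**Lemma 3.** *Assume (C1), (C2), (C4) and (A). Let $A=B_0G$, where $G$ and $G^{-1}$ are bounded, and let $\|\tilde A-A\|_1\le\delta\le C$.*

(i) *Each component of $m$ is a superposition of fit atoms on $A$, and $S_{tj}$ is a superposition of test atoms on $A$. The degrees are at most $b-k$, and the masses of order $3r$ are bounded.*

(ii) *An atom of bounded degree and frequency $\omega$ on the matrix $(A,\tilde A)$ is a combination of atoms of the same kind on $A$, plus a remainder $R$. The degree rises by at most $k$, the frequencies have norm at most $2|\omega|$, and the total absolute coefficient is at most $C\langle\omega\rangle^k$. Moreover,*

$$
\|R\|_n\le C\langle\omega\rangle^k\delta^k\qquad\text{and, for fit atoms,}\qquad\|\partial_jR\|_n\le C\langle\omega\rangle^{k+1}\delta^k.
$$

*The same holds with the new atoms taken on $\tilde A$.*

(iii) *A superposition on $\tilde A$ with bounded mass of order one is within $C/n$, in $\|\cdot\|_n$, of a superposition with frequencies on the grid and no larger masses.*

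**Proof.** (i) Let $f$ be a component of $g$, $V_y$ or $V_u$, regarded as a function of $z=u$ or $z=(y,u)$. The function $f(z)(1+|z|^2)^{-(a+\bar d+2)}$ has derivatives up to order $s-1$ that are bounded in $L_1$. Its Fourier transform is therefore at most $C\langle\omega\rangle^{-3r-\bar d-2}$ in modulus, and the dimension is at most $\bar d+1$.

Apply Fourier inversion and expand the polynomial factor into monomials in the lags. The coefficients have bounded absolute sum because $\|B_0\|_1\le C$. For $S_{tj}$, add these representations with the summable weights in (2.3). Passing from $B_0$ to $A$ multiplies the frequencies by a bounded matrix.

(ii) Replacing $\tilde A$ by $A$, or $A$ by $\tilde A$, changes the phase by a linear form $z$ in the lags, whose coefficients have $\ell_1$ norm at most $C|\omega|\delta$. Write

$$
e^{\mathrm iz}=\sum_{l<k}(\mathrm iz)^l/l!+R_0(z),\qquad|R_0(z)|\le|z|^k,\quad|R_0'(z)|\le|z|^{k-1}.
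$$

Expanding the powers of $z$ gives the combination. The remainder is an atom times $R_0(z)$. We have $|z|\le|\omega|\delta\xi_t$ and $|\partial_jz|\le C|\omega|\delta$, so the two bounds follow from (A.1).

(iii) Discard the frequencies with $|\omega|>n$, whose total absolute coefficient is at most $C/n$. Round the others toward zero. This changes each atom by at most $\xi_t/n$. ∎

**Proof of Theorem 1.** Step I fixes one event on which all the random terms are controlled. The remaining steps are deterministic. Step II treats the initial fit, Step III treats one refinement, and Step IV iterates. We work with one component of $T$ at a time.

*Step I.* Outside an event of probability at most $1/n$, condition (A) implies the conclusion of Lemma 2 and the following two statements.

First, for all test atoms $h$ and fit atoms $\phi$ on $B_0$ of degree at most $3b$, with arbitrary real frequency $\omega$, and for all $j$,

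$$
|E_ne_th_t|\le C\langle\omega\rangle\lambda_n,\qquad|\mathcal R_j\phi|\le C\langle\omega\rangle^2\lambda_n. \tag{A.6}
$$

There are polynomially many such atoms with frequency on the grid. For them, (A.6) follows from Lemma 1(i), and from Proposition 1 applied to the real and imaginary parts of $\phi/(C\langle\omega\rangle)$. For other frequencies with $|\omega|\le n$, rounding changes the left sides by at most $C\langle\omega\rangle/n$. For $|\omega|>n$, the left sides are at most $C$ and $C\langle\omega\rangle$ by (A.1), which suffices.

Second, for all $f\in\mathcal M_\eta$ and all $j,l$,

$$
|E_ne_tf(X_t)|+|\mathcal R_j\{(m-f)\partial_l(m+f)\}|\le C_\eta\lambda_n. \tag{A.7}
$$

This follows from the same two results and a union bound. Constants written without the subscript $\eta$ do not depend on $\eta$.

*Step II.* Some $f_0\in\mathcal M_\eta$ satisfies $|f_0(X_t)-m(X_t)|\le\eta\xi_t$. The least squares fit therefore obeys

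$$
\|\hat m-m\|_n^2\le\|f_0-m\|_n^2+2E_ne_t(\hat m-f_0)\le C\eta^2+4C_\eta\lambda_n.
$$

In (2.4) we have $\|\psi_lS_{tj}-\partial_j\psi_l\|_n\le C$ by (A.1). The Cauchy–Schwarz inequality and (A.7) now give, for large $n$,

$$
\|\hat\Lambda-\Lambda\|_{\max}\le C\eta, \tag{A.8}
$$

where $\|\cdot\|_{\max}$ is the largest absolute entry.

The entries of $\Lambda$ are bounded, and its minors of order greater than $d$ vanish. For $|I|=d$ we have $\det\Lambda_{II}=(\det B_I)^2\det\Gamma$. By (A.4) and Lemma 2, we can choose $c_1$ so that one of these determinants is at least $2c_1$. For small $\eta$, step S1 then yields $\hat d=d$ and $\det\Lambda_{JJ}\ge c_1/2$. Hence $\Lambda_{JJ}^{-1}$ and $B_J^{-1}$ are bounded. Define

$$
A=\Lambda_{\cdot J}\Lambda_{JJ}^{-1}=B_0B_J^{-1}.
$$

Its rows satisfy $|\beta_j|\le|A_j|\le C|\beta_j|$. Whenever $\|\hat\Lambda-\Lambda\|_{\max}$ is below a fixed constant,

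$$
\max_j|\hat A_j-A_j|\le C\|\hat\Lambda-\Lambda\|_{\max}. \tag{A.9}
$$

*Step III.* Suppose that in S2

$$
\max_j|\hat A_j-A_j|\le\tau\le1/4. \tag{A.10}
$$

Rows with $|A_j|\le\tau$ are removed, and rows with $|A_j|>3\tau$ are kept. In all cases $|\tilde A_j-A_j|\le3\min(|A_j|,\tau)$. By (C4),

$$
\delta:=\|\tilde A-A\|_1\le C\tau^{1-\gamma},\qquad\|\tilde A-A\|_F^2\le C\tau^{2-\gamma}. \tag{A.11}
$$

The choice of $k$ gives $\delta^k\le C\tau^2$. Put $\varepsilon=\tau^2+\lambda_n$.

Take any atom on $(A,\tilde A)$ of degree at most $2b$. Lemma 3(ii) expands it into atoms on $A$. These are atoms on $B_0$ with comparable frequencies, so (A.6) applies to them. Since $\|e_t\|_n$ and $\|S_{tj}\|_n$ are bounded, we obtain

$$
|E_ne_th_t|\le C\langle\omega\rangle^r\varepsilon,\qquad|\mathcal R_j\phi|\le C\langle\omega\rangle^r\varepsilon \tag{A.12}
$$

for test and fit atoms respectively. The dependence of $\tilde A$ on the data causes no difficulty, because (A.6) concerns only the fixed matrix $B_0$.

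Next we show that (2.5) is feasible. Apply the three parts of Lemma 3 to $m$ in turn and take the real part. This gives a combination $m^\circ$ of fit atoms on $\tilde A$ of degree at most $b$, with frequencies on the grid. Its mass of order $2r$ is bounded, because $2r+k\le3r$, and $\|m-m^\circ\|_n\le C\varepsilon$. Every test atom has $\|h\|_n\le C$. By (A.12), $m^\circ$ satisfies the constraints with room to spare once $C_1$ is large. We fix such a $C_1$.

The solution $\hat m$ therefore has bounded mass of order $2r$. Put $D=m-\hat m$. From the constraints and (A.12), for every test atom $h$ used in (2.5),

$$
|E_nD(X_t)h_t|\le C\langle\omega_h\rangle^r\varepsilon. \tag{A.13}
$$

Also $\|D\|_n\le C$.

It remains to bound the two terms in the second line of (2.4). The function $D\psi_l$ is a superposition of fit atoms on $(A,\tilde A)$ of degree at most $2b$, with bounded mass of order $r$. Hence $|\mathcal R_j(D\psi_l)|\le C\varepsilon$ by (A.12).

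The sequence $G_t=\psi_lS_{tj}-\partial_j\psi_l$ is a superposition of test atoms on $(A,\tilde A)$ of degree at most $2b-k$. Its mass of order $2r-2=r+k$ is bounded. By Lemma 3(ii) and (iii), there is a combination $G^\circ$ of the test atoms in (2.5) with bounded mass of order $r$ and $\|G-G^\circ\|_n\le C\varepsilon$. By (A.13),

$$
|E_nDG|\le|E_nDG^\circ|+\|D\|_n\|G-G^\circ\|_n\le C\varepsilon.
$$

Thus the matrix computed in S4 satisfies $\|\hat\Lambda-\Lambda\|_{\max}\le C\varepsilon$. By (A.9), we can fix $C_2\ge1$ so large that, whenever $\tau\le1/(4C_2)$, the next estimate satisfies

$$
\max_j|\hat A_j-A_j|\le C_2(\tau^2+\lambda_n). \tag{A.14}
$$

*Step IV.* None of $c_1$, $C_1$ and $C_2$ depends on $\eta$. By (A.8) and (A.9), we may now choose $\eta$ so that (A.10) holds initially, with $\tau=1/(4C_2)$. As long as $\tau\ge4C_2\lambda_n$, the right side of (A.14) is at most $\tau/4+\tau/4$. So (A.10) persists when $\tau$ is halved. After $O(\log n)$ rounds the algorithm stops with $\tau<4C_2\lambda_n$. The thresholding statements in Step III give (iii).

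Both $A$ and $\tilde A$ contain the identity matrix in the rows $J$, so their Gram matrices are at least $I_d$. Moreover,

$$
\|\tilde A^T\tilde A-A^TA\|\le3\tau\sum_j(|\tilde A_j|+|A_j|)\le C\tau.
$$

Compare $\hat P=\tilde A(\tilde A^T\tilde A)^{-1}\tilde A^T$ with $P_0=A(A^TA)^{-1}A^T$ factor by factor. This gives $\|\hat P-P_0\|_{\max}\le C\tau$ and, with (A.11), $\|\hat P-P_0\|_F^2\le C\tau^{2-\gamma}$. This is (ii).

Finally, $\mathcal M_\eta$ and the programs (2.5) have polynomial size. Under (A), the entries of these programs are bounded by a power of $n$. Rounding them to $O(\log n)$ binary digits changes the constraints at $m^\circ$ and $\hat m$ by $O(1/n)$, which the argument tolerates. Linear programming with rational data takes polynomial time, and (i) follows. ∎

**Proof of Corollary 1.** Here $V(y,u)=V_0[\{y-\mu(u)\}/\sigma(u)]+\log\sigma(u)$ and $g=(\mu,\mu^2+\sigma^2)$. Since $s$ does not depend on $a$, conditions (C1) and (C2) hold for large $a$ and $L$.

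For each unit vector $w$, the function $w^T\nabla g$ is nonzero somewhere. Compactness of the sphere then gives (C3) for large $L$.

Use the norm $\|Y\|_\nu=(n^{-1}\sum_t|Y_t|^\nu)^{1/\nu}$. Minkowski's inequality gives $\|Y\|_\nu\le C+\bar\kappa\|Y\|_\nu+C\|\epsilon\|_\nu$. Since $\nu$ does not depend on $L$, the law of large numbers for the innovations shows that (A) has probability tending to one when $L$ is large. ∎

**Proof of Theorem 2.** Take zero starting values, standard normal innovations, and

$$
Y_t=g(B_0^TX_t)+\epsilon_t,\qquad g(u)=\frac1{4d}\sum_{l=1}^d\sin u_l.
$$

Let $\mathbf e_j$ be the coordinate vectors. Consider vectors $v$ supported on $\{d+1,\ldots,p\}$ with $\sum_j|v_j|^\gamma\le1$ and $|v|\le1/2$. Give $B_0$ the columns

$$
(1-|v|^2)^{1/2}\mathbf e_1+v,\quad\mathbf e_2,\ \ldots,\ \mathbf e_d,
$$

and call the law of the series $Q_v$. For large $L$, conditions (C1)–(C4) hold, and (A) has probability tending to one uniformly in $v$.

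We have $\sum_j\sup|\partial_jm|\le(d+1)/(4d)\le1/2$. The path is therefore a 2-Lipschitz function of the innovations in the Euclidean norm. This function is odd, so the path has mean zero. The Gaussian Poincaré inequality then gives $E(w^TX_t)^2\le4|w|^2$ for every $w$. Hence the Kullback–Leibler divergence satisfies

$$
\mathrm{KL}(Q_v,Q_0)\le n|v|^2. \tag{A.15}
$$

We use Fano's inequality in the following form. If $N$ laws have divergence at most $\kappa$ from a common law, then every rule for identifying them errs with average probability at least $1-(\kappa+\log2)/\log N$.

For (i) and (iii), take $v=c_0\lambda_n\mathbf e_j$ with $d<j\le p$. There are at least $\sqrt n/2$ laws, and (A.15) is at most $c_0^2\log n$. For small $c_0$, every rule errs with average probability at least $3/4$. The supports are distinct, and the first columns of any two of the projections differ by at least $c_0\lambda_n/2$ in some entry. Applying the bound to the rule that picks the matching support, or the nearest projection, gives (iii) and (i).

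For (ii), put $q=\lfloor\lambda_n^{-\gamma}\rfloor\le n^{\gamma/2}$. When $q\le(p-d)/4$, there is a family of $q$-subsets of $\{d+1,\ldots,p\}$ with pairwise symmetric differences of size at least $q/2$ and log cardinality at least $cq\log\{(p-d)/q\}$ (Massart (2007, Lemma 4.10)). Since $p\ge\sqrt n$ and $\gamma<1$, this log cardinality is at least $c'q\log n$.

Let $v$ be $c_0\lambda_n$ times the indicator of a member of the family. Then (A.15) is at most $c_0^2q\log n$, and the projections are at squared Frobenius distance at least $c_0^2q\lambda_n^2/4$ from one another. For small $c_0$, Fano's inequality again gives average error probability at least $3/4$, and $q\lambda_n^2\ge\lambda_n^{2-\gamma}/2$. In all three cases, intersecting with (A) leaves probability at least $1/2$ for large $n$. ∎
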